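\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Short Convergence Proof for Single-Loop Stochastic Algorithms in Nonconvex-Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex-concave (NC-C) finite-sum minimax problems model many tasks in robust learning and resource allocation. Jiang, Zhu, Zheng, and So showed that their probabilistic variance-reduced smoothed gradient descent-ascent (PVR-SGDA) algorithm finds an $\epsilon$-game-stationary point of such a problem in $\cO(\epsilon^{-4})$ iterations. Their proof, like other analyses of smoothed gradient descent-ascent, tracks the Moreau envelope of the max function. It therefore needs sensitivity estimates for solution maps, a dual error bound, and a case distinction. We give a short, self-contained proof that needs none of these. We replace the envelope by the max function itself, evaluated at the proximal center, whose descent follows from three convexity inequalities. The proof allows larger step sizes than the original one and gives explicit constants. It uses the gradient estimator through a single inequality, so it also covers the companion algorithm ZeroSARAH-SGDA.
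\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obust} learning, fair power control, and optimization over networks all lead to minimax problems that are concave in the maximizing variable and nonconvex in the minimizing one; see \cite[Section II]{jiang} for examples. We study the finite-sum problem
\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\Y} f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),
\end{equation}
in which $\X$ and $\Y$ are nonempty compact convex subsets of Euclidean spaces, $f$ is smooth, and each $f(x,\cdot)$ is concave. The max function $\varphi(x):=\max_{y\in\Y}f(x,y)$ is weakly convex and in general nonsmooth.

With exact gradients, two-timescale gradient descent-ascent (GDA) reaches an $\epsilon$-stationary point of \eqref{problem} in $\cO(\epsilon^{-6})$ iterations \cite{lin}. The work \cite{zhang} obtained $\cO(\epsilon^{-4})$ with smoothed GDA, which adds a proximal term whose center $z_t$ is a moving average of the primal iterates. The works \cite{li,zheng} extended this analysis to wider classes of problems. Jiang, Zhu, Zheng, and So \cite{jiang} combined smoothed GDA with the PAGE \cite{page} and ZeroSARAH \cite{zerosarah} gradient estimators. Their main result \cite[Theorem IV.1]{jiang} is that the first combination, PVR-SGDA, keeps the iteration complexity $\cO(\epsilon^{-4})$ without any bound on the gradient variance. Their Theorem V.1 is the counterpart for the second combination, ZeroSARAH-SGDA.

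More recently, the work \cite{khan} analyzed a SPIDER-based smoothed method under a Kurdyka--{\L}ojasiewicz condition. The work \cite{perturb} showed that $\epsilon^{-4}$ is tight for smoothed GDA and streamlined the analysis of a dual-perturbed variant, while keeping the potential function of \cite{zhang}. Damped extragradient methods, which are faster in the deterministic setting, were developed in \cite{mcegm,spde}. Their potential functions contain a regularized Moreau envelope.

The length of the proofs in \cite{zhang,li,jiang} comes mainly from the Moreau envelope $P$ of $\varphi$, which is one of the terms in their potential. The gradient of $P$ involves the exact proximal point of $z_t$, which the algorithm never computes. To relate that point to the iterates, the proof in \cite{jiang} uses the minimax equality, three Lipschitz estimates for solution maps, the smoothness of a dual function, the projection error bound of \cite{pang}, and a nonhomogeneous dual error bound. It then appeals to the two-case argument of \cite{li}.

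We show that the exact proximal point can be left out of the analysis. Our contributions are the following.
\begin{itemize}
\item We prove a descent inequality for $\varphi(z_t)$ itself (Lemma \ref{lem:phi}). It takes the place of the descent estimate for $P$, the dual error bound, and the results on which these two rest.
\item We deduce \cite[Theorem IV.1]{jiang} with explicit constants and under weaker step-size conditions (Theorem \ref{thm:main}). The tools are first-order optimality, convexity, the mean value theorem, and the Cauchy--Schwarz inequality. No result of the cited papers is invoked.
\item Our descent lemmas hold for arbitrary search directions. Hence the same potential function also yields \cite[Theorem V.1]{jiang} (Theorem \ref{thm:zs}).
\end{itemize}

Several ingredients are borrowed. The combination $K-2d$ in our potential is due to \cite{zhang}, although we estimate it without differentiating $d$. The recursions for the estimators are those of \cite{page,zerosarah}, as adapted in \cite{jiang}. Comparing the objective at an inexact proximal point with its value at the center is standard for multi-loop methods \cite{davis,diag}, and weak convexity is used in \cite{cp} to carry descent through a relaxation step. We have not found these last two devices applied to smoothed GDA.

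Throughout, $\|\cdot\|$ is the Euclidean norm and $[u,u']$ is a line segment. For a closed convex set $\mathcal C$, we write $P_{\mathcal C}$ for the projection and $N_{\mathcal C}=\partial\mathbf 1_{\mathcal C}$ for the normal cone. A sum $\sum_t$ runs over $t=0,\dots,T$.

\section{Problem description and algorithm}

Smoothed GDA takes descent and ascent steps on
\[
K(x,z;y):=f(x,y)+\frac r2\|x-z\|^2 .
\]
Given stochastic gradients $G_x$ and $G_y$ of $f$, put $\nabla_x\tilde K:=G_x(x,y,\xi)+r(x-z)$ and $\nabla_y\tilde K:=G_y(x,y,\xi)$. A subscript $t$ on $K$ or $\tilde K$ means evaluation at $(x_t,z_t;y_t)$. Algorithm \ref{alg} is the method of \cite{jiang}. In each of lines 3 and 4, the coin and the sample are independent of each other and of the earlier iterations, and the two stochastic gradients share the sample. The initial estimates $v_0,w_0$ may be any square-integrable vectors, for instance the exact gradients.

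\begin{algorithm}
\caption{PVR-SGDA \cite{jiang}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\X$, $y_0\in\Y$, $z_0$, $v_0$, $w_0$; $\eta_x,\eta_y>0$; $\rho,p\in(0,1]$
\For{$t=0,\dots,T$}
\State if $t\ge1$: $v_t=\nabla_xK_t$ with probability $p$, and otherwise $v_t=v_{t-1}+\nabla_x\tilde K_t-\nabla_x\tilde K_{t-1}$
\State if $t\ge1$: $w_t=\nabla_yK_t$ with probability $p$, and otherwise $w_t=w_{t-1}+\nabla_y\tilde K_t-\nabla_y\tilde K_{t-1}$
\State $x_{t+1}=P_\X(x_t-\eta_xv_t)$,\quad $y_{t+1}=P_\Y(y_t+\eta_yw_t)$,\quad $z_{t+1}=z_t+\rho(x_{t+1}-z_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The following assumptions are in force throughout.

\begin{assumption}\label{as:smooth}
The function $f$ is differentiable, and for some $L>0$ both $g=\nabla_xf$ and $g=\nabla_yf$ satisfy
\[
\|g(x,y)-g(x',y')\|\le L(\|x-x'\|+\|y-y'\|)\qquad(x,x'\in\X,\ y,y'\in\Y).
\]
\end{assumption}

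\begin{assumption}\label{as:oracle}
We have $\E\,G_x(x,y,\xi)=\nabla_xf(x,y)$ and $\E\,G_y(x,y,\xi)=\nabla_yf(x,y)$, and both $G=G_x$ and $G=G_y$ satisfy
\[
\E\|G(x,y,\xi)-G(x',y',\xi)\|^2\le L^2(\|x-x'\|+\|y-y'\|)^2\qquad(x,x'\in\X,\ y,y'\in\Y).
\]
\end{assumption}

\begin{remark}
These are the hypotheses used in \cite{jiang}. That paper displays the Lipschitz condition only for $f$, but applies it to the sampled gradients in its Appendices C and E. Assumption \ref{as:oracle} records this use. It holds under uniform sampling if every $f_i$ satisfies Assumption \ref{as:smooth}.
\end{remark}

As in \cite{jiang}, we take $2L\le r\le4L$. Since $f(\cdot,y)+\frac L2\|\cdot\|^2$ is convex on $\X$, the function $K(\cdot,z;y)$ is strongly convex on $\X$ with modulus $\mu:=r-L$. Note that $L\le\mu$ and $r\le2\mu$.

\section{Convergence analysis}\label{sec:analysis}

We use the following notation.
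\begin{itemize}
\item[1.] $d(y,z):=\min_{x\in\X}K(x,z;y)$ is the dual function.
\item[2.] $\alpha_t:=\|x_{t+1}-x_t\|/\eta_x$, $\beta_t:=\|y_{t+1}-y_t\|/\eta_y$, and $c_t:=\|z_{t+1}-z_t\|/\rho=\|x_{t+1}-z_t\|$ are the scaled steps.
\item[3.] $m_t:=(r+L)\eta_x\alpha_t+L\eta_y\beta_t+r\rho c_t$ bounds the change in $\nabla_xK$ and $\nabla_yK$ during step $t$.
\item[4.] $e_t:=m_t+\max\{\|v_t-\nabla_xK_t\|,\|w_t-\nabla_yK_t\|\}$ is the gradient error, and $R_t:=\alpha_t+\beta_t+e_t$ is the total residual.
\item[5.] $D$ is the larger of the diameters of $\X\cup\{z_0\}$ and $\Y$, so that $c_t\le D$. Also, $F:=\max_{\X\times\Y}|f|$.
\end{itemize}
When $z_0\in\X$, all centers $z_t$ lie in $\X$, and our potential function is
\begin{equation}\label{potential}
\Phi_t:=W_t+3\varphi(z_t),\qquad W_t:=K_t-2d(y_t,z_t).
\end{equation}
The potential of \cite{zhang} has $2P(z_t)$ in place of $3\varphi(z_t)$. A center $z_0\notin\X$ needs only a small adjustment, which is made at the end of Appendix \ref{app:prop}.

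\subsection{Descent Property of $\Phi_t$}

The first three lemmas are deterministic and hold for arbitrary vectors $v_t,w_t$ in line 5 of Algorithm \ref{alg}. The first, proved in Appendix \ref{app:step}, says that each player makes progress and ends the step nearly stationary for $K$.

\begin{lemma}\label{lem:step}
For $z\in\{z_t,z_{t+1}\}$,
\begin{align}
\dist\big(0,\nabla_xK(x_{t+1},z;y_{t+1})+N_\X(x_{t+1})\big)&\le\alpha_t+e_t,\label{resx}\\
\dist\big(0,-\nabla_yf(x_{t+1},y_{t+1})+N_\Y(y_{t+1})\big)&\le\beta_t+e_t,\label{resy}\\
K_t-K(x_{t+1},z_t;y_t)&\ge\eta_x\alpha_t(\alpha_t-e_t),\label{gainx}\\
f(x_{t+1},y_{t+1})-f(x_{t+1},y_t)&\ge\eta_y\beta_t(\beta_t-e_t).\label{gainy}
\end{align}
\end{lemma}

The next lemma is the key step. By \eqref{resx} and \eqref{resy}, the value of $\varphi$ at $x_{t+1}$ is below its value at $z_t$ by a multiple of $c_t^2$, up to an error $2DR_t$. Weak convexity passes part of this gain to the point $z_{t+1}$ between them.

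\begin{lemma}\label{lem:phi}
If $z_t\in\X$, then $\varphi(z_t)-\varphi(z_{t+1})\ge\mu\rho c_t^2-2\rho DR_t$.
\end{lemma}

The other part of the potential controls $\alpha_t$ and $\beta_t$. Both descent lemmas are proved in Appendix \ref{app:descent}.

\begin{lemma}\label{lem:W}
If $\eta_y\le\eta_x/18$, then
$W_t-W_{t+1}\ge\frac14(\eta_x\alpha_t^2+\eta_y\beta_t^2)-\eta_xe_t^2-2\mu\rho c_t^2-4\rho DR_t$.
\end{lemma}

All that we need from the gradient estimator is an inequality of the form
\begin{equation}\label{VR}
\sum_t\E e_t^2\le\sigma^2+\kappa\sum_t\E m_t^2 .
\end{equation}
Let $E_t:=\E[\|v_t-\nabla_xK_t\|^2+\|w_t-\nabla_yK_t\|^2]$. Appendix \ref{app:pvr} proves the following.

\begin{lemma}\label{lem:pvr}
Algorithm \ref{alg} satisfies \eqref{VR} with $\kappa=4/p$ and $\sigma^2=2E_0/p$.
\end{lemma}

Summing the decrease of $\Phi_t$ now bounds all residuals at once, as shown in Appendix \ref{app:prop}.

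\begin{proposition}\label{prop}
Let $v_t,w_t$ be any random directions that satisfy \eqref{VR}. If $\kappa L^2\eta_x^2\le1/300$ and $\eta_y\le\eta_x/18$, then for every $z_0$ and every $\rho\in(0,1]$,
\begin{equation}\label{budget}
\sum_t\E\Big[\frac{\eta_y}{32}R_t^2+L\rho c_t^2\Big]\le M:=12F+36LD^2+2\eta_x\sigma^2+\frac{801D^2}{\eta_y}\,\rho^2(T+1).
\end{equation}
\end{proposition}

\subsection{Convergence Theorem}

We measure stationarity as in \cite{zhang,jiang}.

\begin{definition}
For $(x,y)\in\X\times\Y$, let
\[
\mathcal G(x,y):=\max\big\{\dist(0,\nabla_xf(x,y)+N_\X(x)),\ \dist(0,-\nabla_yf(x,y)+N_\Y(y))\big\}.
\]
A random pair $(x,y)$ is an $\epsilon$-game-stationary point ($\epsilon$-GS) in expectation if $\E\,\mathcal G(x,y)\le\epsilon$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:smooth} and \ref{as:oracle} hold, that $2L\le r\le4L$ and $p,\rho\in(0,1]$, and that
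\begin{equation}\label{steps}
\eta_x\le\frac{\sqrt p}{35L},\qquad\eta_y\le\frac{\eta_x}{18}.
\end{equation}
Let $M$ be as in \eqref{budget} with $\sigma^2=2E_0/p$. Then for every $T\ge1$, Algorithm \ref{alg} satisfies
\begin{equation}\label{rate}
\frac1T\sum_{t=1}^T\E\big[\mathcal G(x_{t+1},y_{t+1})^2\big]\le\Big(\frac{32}{\eta_y}+\frac{16L}{\rho}\Big)\frac MT .
\end{equation}
In particular, if $\rho=\Theta(T^{-1/2})$, then $(x_{t+1},y_{t+1})$ is an $\cO(T^{-1/4})$-GS in expectation for some $t\in\{1,\dots,T\}$.
\end{theorem}

\begin{proof}
The vectors $\nabla_xf(x_{t+1},y_{t+1})$ and $\nabla_xK(x_{t+1},z_t;y_{t+1})$ are at distance $rc_t\le4Lc_t$. So \eqref{resx}, \eqref{resy}, and the Cauchy--Schwarz inequality give
\[
\mathcal G(x_{t+1},y_{t+1})^2\le(R_t+4Lc_t)^2\le\Big(\frac{32}{\eta_y}+\frac{16L}\rho\Big)\Big(\frac{\eta_y}{32}R_t^2+L\rho c_t^2\Big).
\]
By Lemma \ref{lem:pvr} and $4/35^2\le1/300$, Proposition \ref{prop} applies and yields \eqref{rate}. If $\rho=\Theta(T^{-1/2})$, then $M=\cO(1)$ and the right side of \eqref{rate} is $\cO(T^{-1/2})$. Take the smallest term on the left and apply Jensen's inequality.
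\end{proof}

\begin{remark}\label{rem:compare}
Theorem \ref{thm:main} contains \cite[Theorem IV.1]{jiang}. The step sizes there satisfy
\[
\eta_x\le\frac p{80L^2(4+2/L)}\le\frac p{160L},\qquad
\eta_y\le\frac1{2L(1+\omega)^2},\quad\text{where }\omega=\frac{1+\eta_x(r+L)}{\eta_x(r-L)}\ge\frac1{3L\eta_x}.
\]
The second condition gives $\eta_y\le\frac92L\eta_x^2$, which is at most $\eta_x/18$ whenever $L\eta_x\le1/81$. Thus \eqref{steps} holds. The choice written $\rho=\cO(T^{-1/2})$ in \cite{jiang} has to mean that $\rho$ is of exactly this order. For example, with $f(x,y)=x$, $\X=[-1,1]$, $L=1$, $r=2$, $p=1$, $x_0=z_0=0$, and $\rho(T+1)<1/2$, the iterates stay in $(-1,0]$, where $\mathcal G=1$.
\end{remark}

The wider range \eqref{steps} also lowers the cost of the method. Take single samples, $p=1/n$, exact $v_0,w_0$, equality in \eqref{steps}, and $\rho=\sqrt{L\eta_y/T}$. Then \eqref{rate} gives an $\epsilon$-GS after $\cO(n+\sqrt n\,\epsilon^{-4})$ component gradient evaluations in expectation.

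\section{Variance reduction without full gradients}

Let $K_i(x,z;y):=f_i(x,y)+\frac r2\|x-z\|^2$. At each iteration, ZeroSARAH-SGDA \cite[Algorithm 2]{jiang} draws a fresh uniformly random set $B_t\subseteq\{1,\dots,n\}$ of size $b$ and computes
\begin{equation}\label{zs}
v_t=(1-\lambda)v_{t-1}+\frac\lambda n\sum_{i=1}^nd_{i,t-1}+\frac1b\sum_{i\in B_t}\big[\nabla_xK_{i,t}-\nabla_xK_{i,t-1}+\lambda(\nabla_xK_{i,t-1}-d_{i,t-1})\big].
\end{equation}
It then stores $d_{i,t}=\nabla_xK_{i,t}$ for $i\in B_t$ and keeps $d_{i,t}=d_{i,t-1}$ for the other indices. The direction $w_t$ is formed in the same way from $\nabla_yK_i$ and trackers $h_{i,t}$. At time $-1$, the directions and trackers are zero and the iterate is $(x_0,y_0,z_0)$. Line 5 of Algorithm \ref{alg} is unchanged. In this section, Assumption \ref{as:oracle} refers to the gradients of a uniformly chosen $f_i$.

\subsection{Convergence analysis}

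Only \eqref{VR} has to be checked, which is done in Appendix \ref{app:zs}. Let
\[
H_t:=\frac1n\sum_{i=1}^n\E\big[\|\nabla_xK_{i,t}-d_{i,t}\|^2+\|\nabla_yK_{i,t}-h_{i,t}\|^2\big].
\]

\begin{lemma}\label{lem:zs}
If $b\ge2\sqrt n$ and $\lambda=1/b$, then ZeroSARAH-SGDA satisfies \eqref{VR} with $\kappa=12$ and $\sigma^2=2bE_0+2H_0/b$.
\end{lemma}

\begin{theorem}\label{thm:zs}
Let $b=a\sqrt n$ for a constant $a\ge2$, and let $\lambda=1/b$, $\eta_x\le1/(60L)$, $\eta_y\le\eta_x/18$, and $\rho\in(0,1]$. Then ZeroSARAH-SGDA satisfies \eqref{rate} with the $\sigma^2$ of Lemma \ref{lem:zs}. With $\rho=\Theta(T^{-1/2})$, it reaches an $\epsilon$-GS in expectation within $\cO(\epsilon^{-4})$ iterations and $\cO(\sqrt n\,\epsilon^{-4})$ component gradient evaluations.
\end{theorem}

\begin{proof}
Since $12/60^2=1/300$, the proof of Theorem \ref{thm:main} applies with Lemma \ref{lem:zs} in place of Lemma \ref{lem:pvr}. Each iteration evaluates $2b$ component gradients.
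\end{proof}

\begin{remark}
The step sizes of \cite[Theorem V.1]{jiang} satisfy $\eta_x\le b/(310L^2\gamma)\le1/(124L)$, where $\gamma=2b+2b/(5L)$, and $\eta_y\le1/(4L(1+\omega)^2)$. By the computation in Remark \ref{rem:compare}, they are covered by Theorem \ref{thm:zs}. The hidden constant depends on the initial error $bE_0$, as it does in \cite{jiang}, where the initial potential contains $\gamma E_0$. If the directions and trackers at $t=0$ are instead computed by one full pass, then $\sigma=0$ and this dependence disappears.
\end{remark}

\section{Conclusion}

We have reproved the $\cO(\epsilon^{-4})$ iteration complexity of PVR-SGDA and ZeroSARAH-SGDA by measuring progress with the max function at the proximal center. Its nonsmoothness costs an error of order $\rho DR_t$ per step. Young's inequality turns these errors into a total of order $\rho^2T$, which explains the choice $\rho=\Theta(T^{-1/2})$. The same proof applies to every gradient estimator that satisfies \eqref{VR}.

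\appendices

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

By Assumption \ref{as:smooth} and the definition of $e_t$,
\begin{equation}\label{box}
\|\nabla_xK-v_t\|\le e_t\quad\text{and}\quad\|\nabla_yK-w_t\|\le e_t\quad\text{on }[x_t,x_{t+1}]\times[z_t,z_{t+1}]\times[y_t,y_{t+1}].
\end{equation}
The optimality conditions of the two projections are
\[
\frac{x_t-x_{t+1}}{\eta_x}-v_t\in N_\X(x_{t+1}),\qquad\frac{y_t-y_{t+1}}{\eta_y}+w_t\in N_\Y(y_{t+1}).
\]
Together with \eqref{box}, they give \eqref{resx} and \eqref{resy}. Testing them at $x_t$ and $y_t$ gives $\langle v_t,x_t-x_{t+1}\rangle\ge\eta_x\alpha_t^2$ and $\langle w_t,y_{t+1}-y_t\rangle\ge\eta_y\beta_t^2$. The mean value theorem and \eqref{box} then yield \eqref{gainx} and \eqref{gainy}. \qed

\section{Descent of $\varphi$ and $W$}\label{app:descent}

In this appendix we write $x^+,y^+,z^+$ for $x_{t+1},y_{t+1},z_{t+1}$ and drop the index of $\alpha,\beta,c,e,R$. We use \eqref{resx} and \eqref{resy} through the definition of the normal cone: if $\dist(0,g+N_{\mathcal C}(u))\le s$, then $\langle g,u'-u\rangle\ge-s\|u'-u\|$ for all $u'\in\mathcal C$.

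\begin{proof}[Proof of Lemma \ref{lem:phi}]
Concavity of $f(x^+,\cdot)$ and \eqref{resy} give
\[
\varphi(x^+)\le f(x^+,y^+)+DR .
\]
Strong convexity of $K(\cdot,z_t;y^+)$ and \eqref{resx} give
\[
\varphi(z_t)\ge K(z_t,z_t;y^+)\ge K(x^+,z_t;y^+)-DR+\frac\mu2c^2=f(x^+,y^+)+\frac{r+\mu}2c^2-DR .
\]
Finally, $\varphi+\frac L2\|\cdot-z_t\|^2$ is a maximum of convex functions on $\X$ and hence convex. Since $z^+=(1-\rho)z_t+\rho x^+$, it follows that
\[
\varphi(z_t)-\varphi(z^+)\ge\rho\Big[\varphi(z_t)-\varphi(x^+)-\frac L2c^2\Big]\ge\rho\,[\mu c^2-2DR].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:W}]
Let $\hat x$ minimize $K(\cdot,z^+;y^+)$ over $\X$, and put $\psi(x):=K(x,z^+;y^+)-K(x,z_t;y_t)$. Then $d(y^+,z^+)-d(y_t,z_t)\ge\psi(\hat x)$ and $K_{t+1}=K(x^+,z_t;y_t)+\psi(x^+)$. Hence
\begin{equation}\label{three}
W_t-W_{t+1}\ge\big[K_t-K(x^+,z_t;y_t)\big]+\psi(x^+)-2\big[\psi(x^+)-\psi(\hat x)\big].
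\end{equation}
The first term is bounded in \eqref{gainx}. For the second, \eqref{gainy} and $\|x^+-z^+\|=(1-\rho)c$ give
\[
\psi(x^+)\ge\eta_y\beta(\beta-e)-r\rho c^2\ge\eta_y\beta(\beta-e)-2\mu\rho c^2 .
\]
For the third, strong convexity, the optimality of $\hat x$, and \eqref{resx} give
\[
\mu\|x^+-\hat x\|^2\le\langle\nabla_xK_{t+1},x^+-\hat x\rangle\le(\alpha+e)\|x^+-\hat x\| .
\]
Since $\|\nabla\psi\|\le L\eta_y\beta+r\rho c\le\mu(\eta_y\beta+2\rho D)$ on $\X$, we get $\psi(x^+)-\psi(\hat x)\le(\eta_y\beta+2\rho D)(\alpha+e)$. Thus \eqref{three} becomes
\[
W_t-W_{t+1}\ge\eta_x\alpha(\alpha-e)+\eta_y\beta(\beta-2\alpha-3e)-2\mu\rho c^2-4\rho DR .
\]
By $s(s-s')\ge\frac12(s^2-s'^2)$ and $\eta_y\le\eta_x/18$, the first two terms add up to at least
\[
\frac{\eta_x}2(\alpha^2-e^2)+\frac{\eta_y}2(\beta^2-8\alpha^2-18e^2)\ge\frac14(\eta_x\alpha^2+\eta_y\beta^2)-\eta_xe^2 .\qedhere
\]
\end{proof}

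\section{Gradient estimators in PVR-SGDA}\label{app:pvr}

For nonnegative sequences and $q\in(0,1]$, summation shows that
\begin{equation}\label{sumrule}
A_{t+1}\le(1-q)A_t+C_t\ \text{ for all }t<T\quad\Longrightarrow\quad q\sum_tA_t\le A_0+\sum_tC_t .
\end{equation}
Also, by the definition of $e_t$,
\begin{equation}\label{esplit}
\E e_t^2\le2\E m_t^2+2E_t .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:pvr}]
Let $u_t:=v_t-\nabla_xK_t$. Let $\E_t$ denote the expectation given iterations $0,\dots,t$, which determine $u_t$, $m_t$, and $(x_{t+1},y_{t+1},z_{t+1})$. With probability $p$ we have $u_{t+1}=0$. Otherwise $u_{t+1}=u_t+Z-\E_tZ$, where $Z:=\nabla_x\tilde K_{t+1}-\nabla_x\tilde K_t$. Assumption \ref{as:oracle} and the triangle inequality in $L^2$ give $\E_t\|Z\|^2\le m_t^2$. Hence $\E_t\|u_{t+1}\|^2\le(1-p)(\|u_t\|^2+m_t^2)$. The same argument applies to $w_t$, so
\[
E_{t+1}\le(1-p)(E_t+2\E m_t^2).
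\]
Now \eqref{sumrule} and \eqref{esplit} give \eqref{VR}, because $2+4(1-p)/p\le4/p$.
\end{proof}

\section{Descent of $\Phi$}\label{app:prop}

\begin{proof}[Proof of Proposition \ref{prop}]
Suppose first that $z_0\in\X$, and let $S_t:=\eta_x\alpha_t^2+\eta_y\beta_t^2+\eta_xe_t^2$. Lemmas \ref{lem:phi} and \ref{lem:W} give
\begin{equation}\label{descent}
\Phi_t-\Phi_{t+1}\ge\tfrac14S_t+L\rho c_t^2-\tfrac54\eta_xe_t^2-10\rho DR_t .
\end{equation}
Since $m_t\le L(5\eta_x\alpha_t+\eta_y\beta_t+4\rho D)$, the Cauchy--Schwarz inequality yields
\[
m_t^2\le30L^2\eta_x\Big(S_t+\frac{4\rho^2D^2}{\eta_x}\Big),\qquad R_t^2\le\Big(\frac2{\eta_x}+\frac1{\eta_y}\Big)S_t\le\frac{2S_t}{\eta_y}.
\]
By the first bound, \eqref{VR}, and $\kappa L^2\eta_x^2\le1/300$,
\[
\tfrac54\eta_x\sum_t\E e_t^2\le2\eta_x\sigma^2+\sum_t\E\Big[\frac{S_t}8+\frac{\rho^2D^2}{\eta_y}\Big].
\]
By the second bound and Young's inequality,
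\[
\frac{S_t}8-10\rho DR_t\ge\frac{\eta_y}{16}R_t^2-10\rho DR_t\ge\frac{\eta_y}{32}R_t^2-\frac{800\rho^2D^2}{\eta_y}.
\]
Both $K_t$ and $d(y_t,z_t)$ lie in $[-F,F+2LD^2]$, and $|\varphi|\le F$ on $\X$. So $\Phi_0-\Phi_{T+1}\le12F+6LD^2$. Summing \eqref{descent} and taking expectations now proves \eqref{budget}, with $30LD^2$ to spare.

If $z_0\notin\X$, only the use of Lemma \ref{lem:phi} is affected. Define $\bar z_0:=x_0$ and $\bar z_{t+1}:=(1-\rho)\bar z_t+\rho x_{t+1}$. Then $\bar z_t\in\X$ and $\|\bar z_t-z_t\|\le\theta_t:=(1-\rho)^tD$. Hence \eqref{resx} holds at $z=\bar z_t$ with $r\theta_t$ added on the right, and $\|x_{t+1}-\bar z_t\|^2\ge c_t^2-2D\theta_t$. The proof of Lemma \ref{lem:phi}, applied to $\bar z_t$, gives
\[
\varphi(\bar z_t)-\varphi(\bar z_{t+1})\ge\mu\rho c_t^2-2\rho DR_t-(r+2\mu)\rho D\theta_t .
\]
The last terms sum to at most $10LD^2$. So the argument above, with $3\varphi(\bar z_t)$ in \eqref{potential}, loses at most the spare $30LD^2$.
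\end{proof}

\section{Gradient estimators in ZeroSARAH-SGDA}\label{app:zs}

\begin{proof}[Proof of Lemma \ref{lem:zs}]
Let $u_t$ and $\E_t$ be as in Appendix \ref{app:pvr}, and put $Z_i:=\nabla_xK_{i,t+1}-\nabla_xK_{i,t}+\lambda(\nabla_xK_{i,t}-d_{i,t})$. Then \eqref{zs} reads
\[
u_{t+1}=(1-\lambda)u_t+\Big(\frac1b\sum_{i\in B_{t+1}}Z_i-\frac1n\sum_{i=1}^nZ_i\Big).
\]
Under $\E_t$, the term in parentheses has mean zero and second moment at most $\frac1{bn}\sum_i\|Z_i\|^2$. Assumption \ref{as:oracle} gives $\frac1n\sum_i\|\nabla_xK_{i,t+1}-\nabla_xK_{i,t}\|^2\le m_t^2$. Adding the corresponding bounds for $w_t$, we obtain
\[
E_{t+1}\le(1-\lambda)E_t+\frac2b\big(2\E m_t^2+\lambda^2H_t\big).
\]
Each tracker is refreshed with probability $q:=b/n$, so Young's inequality gives
\[
H_{t+1}\le(1-q)\Big[\Big(1+\frac q2\Big)H_t+\Big(1+\frac2q\Big)2\E m_t^2\Big]\le\Big(1-\frac q2\Big)H_t+\frac4q\E m_t^2 .
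\]
Apply \eqref{sumrule} to both recursions and use $\lambda=1/b$ and $\lambda/q=n/b^2\le1/4$:
\[
\sum_tE_t\le bE_0+4\sum_t\E m_t^2+2\lambda^2\Big(\frac2qH_0+\frac8{q^2}\sum_t\E m_t^2\Big)\le bE_0+\frac{H_0}b+5\sum_t\E m_t^2 .
\]
The lemma follows from \eqref{esplit}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{jiang}
X.~Jiang, L.~Zhu, T.~Zheng, and A.~M.-C. So, ``Efficient single-loop stochastic algorithms for nonconvex-concave minimax optimization,'' \emph{arXiv:2501.05677}, 2025.

\bibitem{lin}
T.~Lin, C.~Jin, and M.~I. Jordan, ``On gradient descent ascent for nonconvex-concave minimax problems,'' in \emph{Proc. International Conference on Machine Learning}, 2020, pp. 6083--6093.

\bibitem{zhang}
J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q. Luo, ``A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems,'' in \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020, pp. 7377--7389.

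\bibitem{li}
J.~Li, L.~Zhu, and A.~M.-C. So, ``Nonsmooth nonconvex-nonconcave minimax optimization: Primal-dual balancing and iteration complexity analysis,'' \emph{arXiv:2209.10825}, 2022.

\bibitem{zheng}
T.~Zheng, L.~Zhu, A.~M.-C. So, J.~Blanchet, and J.~Li, ``Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization,'' in \emph{Advances in Neural Information Processing Systems}, vol.~36, 2023, pp. 54\,075--54\,110.

\bibitem{page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{Proc. International Conference on Machine Learning}, 2021, pp. 6286--6295.

\bibitem{zerosarah}
Z.~Li, S.~Hanzely, and P.~Richt\'arik, ``ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation,'' \emph{arXiv:2103.01447}, 2021.

\bibitem{khan}
M.~Khan and Y.~Xu, ``A variance reduced framework for nonconvex-nonconcave stochastic minimax problems with extended Kurdyka--{\L}ojasiewicz property,'' \emph{arXiv:2602.20357}, 2026.

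\bibitem{perturb}
J.~Li, M.~Nagarajan, S.~Pan, and N.~Zhang, ``Smoothing meets perturbation: Unified and tight analysis for nonconvex-concave minimax optimization,'' \emph{arXiv:2602.14185}, 2026.

\bibitem{mcegm}
M.~Zhang, Z.~Xu, and A.~M.-C. So, ``A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization,'' \emph{arXiv:2609.17973}, 2026.

\bibitem{spde}
H.~Zhang, M.~Zhang, Z.~Xu, and Y.-H. Dai, ``Single-loop stochastic projected damped extragradient methods for nonconvex--(strongly) concave minimax optimization,'' \emph{arXiv:2609.21747}, 2026.

\bibitem{pang}
J.-S. Pang, ``A posteriori error bounds for the linearly-constrained variational inequality problem,'' \emph{Mathematics of Operations Research}, vol.~12, no.~3, pp. 474--484, 1987.

\bibitem{davis}
D.~Davis and B.~Grimmer, ``Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems,'' \emph{SIAM Journal on Optimization}, vol.~29, no.~3, pp. 1908--1930, 2019.

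\bibitem{diag}
K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh, ``Efficient algorithms for smooth minimax optimization,'' in \emph{Advances in Neural Information Processing Systems}, vol.~32, 2019.

\bibitem{cp}
``On the Chambolle--Pock method for weakly convex-strongly concave problems,'' \emph{arXiv:2612.33527}, 2026.

\end{thebibliography}

\end{document}
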